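# Self-Tuning Control of Rational Systems: Square-Root Regret in Polynomial Time and a Matching Planted-Clique Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the control of unknown discrete-time rational systems when noise enters the dynamics directly. We assume zero-mean noise with bounded fourth moment and known variance, and a convex target that the true system can reach in one step with a margin. We first derive a recursive parametrization that is valid in closed loop and needs neither excitation nor a prior bound on the denominators. It yields a polynomial-time controller. For $d$ unknown coefficients, $N$ steps and bounded inputs, its regret is of order $\sqrt{dN}\log(\kappa N)$ with high probability, where $\kappa$ is the condition number of the rational representation. Under linear-growth and minimum-phase conditions, the boundedness assumption can be dropped, with regret $N^{1/2+o(1)}$. We then show that, under the bipartite planted clique conjecture and for $d=N^\alpha$ with $0<\alpha<1$, no polynomial-time controller improves on $\sqrt{dN}$ by a power of $N$. The hard systems are driven by a measured exogenous signal, and unlimited computation controls them with regret of order $d$. Finally, we obtain regret $N^{1/2+o(1)}$ on compact sets for non-rational and nonsmooth dynamics given by an unknown formula.

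## I. Introduction

Controller design from noisy data is best understood when the dynamics are linear in the unknown parameters. For polynomial systems, robust controllers can be computed by sum-of-squares (SOS) optimization [1]. For stochastic linear systems, self-tuning regulators [2] learn while they control, and their accumulated excess tracking error, the *regret*, grows only logarithmically [3]. This extends to certain linearly parametrized nonlinear systems [4]. Recent finite-sample results cover bilinear systems [5] and linearly parametrized analytic systems [6].

Rational systems, which are common in biochemistry, have unknown parameters in their denominators. Strässer, Berberich and Allgöwer [7] multiply the dynamics by a common denominator, describe the consistent coefficients by one quadratic inequality, and apply robust SOS design. Their disturbance acts on the multiplied equation. As they point out, noise in the rational dynamics themselves is covered only if a bound on the unknown denominator is available. They name other noise models and discrete-time design as open challenges, and their treatment of non-rational dynamics requires known basis functions.

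The difficulty is that clearing the denominator also multiplies the noise. Samples with a small denominator are then drowned out by the others, and the weights that would correct this are unknown. Iterative reweighting [8] and bias compensation [9] are the classical remedies. Among other nonlinear parametrizations, generalized linear dynamics can be learned efficiently [10], and adaptive control results for broader classes have recently appeared in [11], [12]. We are not aware of an earlier closed-loop guarantee for rational systems that combines polynomial running time with logarithmic dependence on the conditioning.

In the present paper, we give such a guarantee and show that its rate is optimal under a planted clique conjecture. The controller rests on a matrix recursion that is as cheap as recursive least squares. With known noise variance, bounded inputs and a target that is reachable with a margin, its regret is $\sqrt{dN}$ up to a logarithmic factor (Theorem 7). For plants with linear growth and a minimum-phase property, it also keeps an a priori unbounded state under control (Theorem 8). The lower bound (Theorem 12) shows, conditionally on the conjecture, that the logarithmic law of self-tuning control fails for high-dimensional rational systems, and that the reason is computational. Since ill-conditioning costs only a logarithm, we can also use rational approximation to dispense with known basis functions on compact sets (Theorem 13). In contrast to [7], our guarantees are probabilistic and concern the closed-loop trajectory, not all systems consistent with the data.

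Several ingredients are borrowed. Clearing denominators and subtracting the noise variance go back to [7]–[9]. Our weights resemble those of Tyler's estimator [13] and of the Forster transform used in [14]. The log-determinant potential is classical [15], and turning an online predictor into decisions by randomization is in the spirit of [16]. Planted clique reductions were brought to statistics in [17] and applied to regret in [18].

*Outline:* Section II states the problem. Section III develops the parametrization and the controller. Section IV proves the lower bound, Section V treats non-rational dynamics, and Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the unit vectors. Logarithms are natural. The Gaussian law with mean $a$ and variance $b$ is $\mathcal N(a,b)$.

## II. Preliminaries

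### A. Problem setting

We consider
$$
y_k=F(x_k,u_k)+w_k,\qquad F(x,u)=f(x)+g(x)u,\qquad k=1,\dots,N. \tag{1}
$$
At step $k$, the controller measures $x_k$, chooses $u_k\in\mathbb R^m$, and then measures $y_k\in\mathbb R^n$. The choice $y_k=x_{k+1}$ gives a state-space system. More generally, $x_k$ may contain past inputs, past outputs and exogenous signals. Let $\mathcal G_k$ be the $\sigma$-field of everything that precedes the choice of $u_k$, and let $\mathcal F_k$ contain $u_k$ as well.

We are given basis functions $z(x)\in\mathbb R^d$ and $\Phi(x,u)\in\mathbb R^{d\times n}$, where $\Phi$ is affine in $u$. We abbreviate $z_k=z(x_k)$, $\Phi_k=\Phi(x_k,u_k)$ and $F_k=F(x_k,u_k)$.

**Assumption 1.** There are an unknown unit vector $\theta\in\mathbb R^d$ and a number $\varepsilon\in[0,1]$ such that, for all $k$,
$$
p_k:=z_k^\top\theta\neq0,\qquad \|F_k-\Phi_k^\top\theta/p_k\|\le\varepsilon .
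$$

For a rational system, $\varepsilon=0$, and $\theta$ stacks the coefficients of the numerators and of a common denominator, as in [7]. Superfluous monomials and common factors are allowed. The *condition number* along the trajectory is
$$
\kappa_t=\max_{k\le t}\frac{\|\Phi_k\|_F+\|z_k\|}{|p_k|}\ge1 .
$$
It may be random, and the controller need not know it.

**Assumption 2.** The noise satisfies $\mathbb E[w_k\mid\mathcal F_k]=0$ and $\mathbb E[\|w_k\|^4\mid\mathcal F_k]\le1$.

The constant $1$ only fixes the unit of $y_k$. We call $\sigma_k^2=\mathbb E[\|w_k\|^2\mid\mathcal F_k]\le1$ the noise variance. It may depend on time and on the state.

**Assumption 3.** Before choosing $u_k$, the controller knows a closed convex target $\mathcal K_k\subseteq\mathbb R^n$ and an input bound $\rho_k\ge1$. It holds that $\|g(x_k)\|\le1/2$. Moreover, there is a constant $\mu\in(0,1]$ such that, for every $b$ with $\|b\|\le\mu\rho_k$, some $u$ with $\|u\|\le\rho_k$ satisfies $F(x_k,u)\in\mathcal K_k+b$.

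The constant $1/2$ fixes the unit of $u_k$. Assumption 3 concerns only the true system, and neither $\mu$ nor the control direction has to be known. We measure performance by the regret
$$
R_N=\sum_{k=1}^N\delta_k^2,\qquad \delta_k=\operatorname{dist}(F_k,\mathcal K_k).
$$
A controller that knows $F$ achieves $R_N=0$. For $\mathcal K_k=\{r_k\}$, we recover the usual regret $\sum_k\|y_k-r_k-w_k\|^2$ of self-tuning control [3]. Taking $b=0$ in Assumption 3 shows that $\delta_k\le\rho_k$ whenever $\|u_k\|\le\rho_k$.

### B. Supermartingales and planted cliques

We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at $1$ never exceeds $1/\beta$, except with probability at most $\beta$. Throughout, $\beta\in(0,1)$.

The lower bound relies on the following conjecture [19, Conj. 2.3], stated with the roles of zero and one exchanged.

**Conjecture 4 (Bipartite planted clique).** Let $M$ and $\nu$ be polynomially related, $K=o(\sqrt M)$ and $\ell=o(\sqrt\nu)$. No randomized polynomial-time test distinguishes, with error probability tending to zero, a uniformly random matrix in $\{0,1\}^{M\times\nu}$ from such a matrix in which a uniformly random $K\times\ell$ submatrix has been set to zero.

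## III. Data-driven controller design for rational systems

Section III-A introduces the recursion and bounds its prediction error. Section III-B builds the controller on it, and Section III-C gives examples.

### A. Data-driven system parametrization

Fix a step size $\eta\in(0,1/18]$ and $\mathcal F_k$-measurable numbers $s_k\in[0,2]$, which represent the noise variance. Starting from $S_1=I$, define
$$
q_k=z_k^\top S_k^{-1}z_k,\qquad \hat F_k(u)=\frac{\Phi(x_k,u)^\top S_k^{-1}z_k}{q_k}, \tag{2}
$$
$$
S_{k+1}=S_k+\frac{\eta}{q_k}\left(V_kV_k^\top-s_kz_kz_k^\top\right),\qquad V_k=\Phi_k-z_ky_k^\top . \tag{3}
$$
The vector $V_k^\top\theta$ is the residual after clearing the denominator. The weight $1/q_k$ stands in for the unknown weight $1/p_k^2$. The update has rank at most $n+1$, so $S_k^{-1}$ can be maintained with $O(nd^2)$ operations per step.

The key property of this weight is that the determinant of $S_k$ registers the *unweighted* prediction error.

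**Proposition 5.** *All $S_k$ are positive definite, and*
$$
\frac{\det S_{k+1}}{\det S_k}\ge(1-\eta s_k)\left(1+\eta\|y_k-\hat F_k(u_k)\|^2\right).
$$

*Proof.* Suppose $S_k\succ0$. Put $\zeta=S_k^{-1/2}z_k/\sqrt{q_k}$, $W=S_k^{-1/2}V_k/\sqrt{q_k}$ and $G=I-\eta s_k\zeta\zeta^\top$. Since $\|\zeta\|=1$, we have $G\succ0$ and
$$
S_k^{-1/2}S_{k+1}S_k^{-1/2}=G+\eta WW^\top\succ0 .
$$
Moreover, $\det G=1-\eta s_k$ and $G^{-1}\succeq\zeta\zeta^\top$. Hence,
$$
\det(G+\eta WW^\top)=\det G\,\det(I+\eta W^\top G^{-1}W)\ge(1-\eta s_k)(1+\eta\|W^\top\zeta\|^2).
$$
Finally, $W^\top\zeta=V_k^\top S_k^{-1}z_k/q_k=\hat F_k(u_k)-y_k$. ∎

For a scalar or a vector $v$, let $\psi(v)=\log(1+\eta\|v\|^2)$. Further, let
$$
\Delta_k=F_k-\hat F_k(u_k),\qquad \Lambda_t=\log\frac{2N\kappa_t^4}{\beta^2}.
$$

**Theorem 6.** *Suppose Assumptions 1 and 2 hold and $s_k\ge\sigma_k^2+\varepsilon^2$. Then, for any causal choice of inputs, with probability at least $1-3\beta$ and for all $t\le N$,*
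$$
\theta^\top S_{t+1}\theta\le1/\beta,\qquad \log\det S_{t+1}\le d\Lambda_t, \tag{4}
$$
$$
\sum_{k\le t}\psi(\Delta_k)\le3d\Lambda_t+12\eta^2t+2\eta\sum_{k\le t}(s_k-\sigma_k^2). \tag{5}
$$

*Proof.* (i) **The quadratic inequality.** Let $h_k=\theta^\top S_k\theta>0$. The Cauchy–Schwarz inequality gives
$$
p_k^2/q_k\le h_k. \tag{6}
$$
By (3),
$$
h_{k+1}=h_k+\eta\,\frac{p_k^2}{q_k}\left(\|y_k-\Phi_k^\top\theta/p_k\|^2-s_k\right).
$$
The bracket has conditional mean at most $\sigma_k^2+\varepsilon^2-s_k\le0$. Thus, $h_k$ is a nonnegative supermartingale with $h_1=1$. Ville's inequality yields the first part of (4), except with probability $\beta$.

(ii) **Upper bound on the determinant.** For $k\le t$, we have $\|y_k\|\le\kappa_t+1+\|w_k\|$, and therefore $\|V_k\|_F\le|p_k|\,\kappa_t^2(2+\|w_k\|)$. By Markov's inequality, $\sum_{k\le N}(2+\|w_k\|)^2\le9N/\beta$, except with probability $\beta$. Together with (6) and (i), this gives
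$$
\operatorname{tr}S_{t+1}\le d+9\eta N\kappa_t^4/\beta^2\le d\,e^{\Lambda_t}.
$$
The inequality of arithmetic and geometric means yields the second part of (4).

(iii) **Lower bound on the determinant.** Let $a=1+\eta\|\Delta_k\|^2$ and $\xi=\eta(2\Delta_k^\top w_k+\|w_k\|^2)$. Then $a+\xi=1+\eta\|y_k-\hat F_k(u_k)\|^2\ge1$, so that
$$
\frac a{a+\xi}=1-\frac\xi a+\frac{\xi^2}{a(a+\xi)}\le1-\frac\xi a+\frac{\xi^2}a .
$$
Given $\mathcal F_k$, the mean of $\xi$ is $\eta\sigma_k^2$, and the mean of $\xi^2$ is at most $8\eta(a-1)+2\eta^2$. Using $\sigma_k\le1$, $(a-1)/a\le\log a$ and $9\eta\le1/2$, we obtain
$$
\mathbb E\left[\frac a{a+\xi}\,\Big|\,\mathcal F_k\right]\le1-\eta\sigma_k^2+2\eta^2+9\eta\frac{a-1}a\le\sqrt a\;e^{-\eta\sigma_k^2+2\eta^2}.
$$
Also, $(1-\eta s_k)^{-1}\le e^{\eta s_k+4\eta^2}$. By Proposition 5, the process
$$
\frac1{\det S_{t+1}}\exp\sum_{k\le t}\left(\tfrac12\psi(\Delta_k)-\eta(s_k-\sigma_k^2)-6\eta^2\right)
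$$
is therefore a supermartingale that starts at $1$. Hence, except with probability $\beta$, for all $t$,
$$
\sum_{k\le t}\psi(\Delta_k)\le2\log\frac{\det S_{t+1}}\beta+12\eta^2t+2\eta\sum_{k\le t}(s_k-\sigma_k^2). \tag{7}
$$
Now (5) follows from (4) and $2\log(1/\beta)\le\Lambda_t$. ∎

The first inequality in (4) is a counterpart of the parametrization in [7]. It is a single quadratic constraint on the coefficients, but it holds for noise in the rational dynamics and uses no bound on the denominator. Theorem 6 also applies in the continuous-time setting of [7] if $y_k$ is a measurement of the state derivative whose error satisfies Assumption 2. For later use, we note that the proof of (7) does not require $s_k\ge\sigma_k^2$.

Exact arithmetic is not needed in (3). Suppose that $S_{k+1}$ is rounded to any symmetric matrix between its exact value and that value plus $I/N$. Proposition 5 remains valid, $h_k+(N+1-k)/N$ is a supermartingale that starts at $2$, and the trace gains at most $d$. Thus, only constants change.

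### B. Controller design for tracking and global stability

At step $k$, the controller proceeds as follows.

1. If some $u$ with $\|u\|\le\rho_k$ satisfies $\hat F_k(u)\in\mathcal K_k$, apply the one of least norm.
2. Otherwise, draw $u_k$ uniformly from $\{\pm\rho_ke_1,\dots,\pm\rho_ke_m\}$.
3. Measure $y_k$ and update $S_k$ by (3) with $\eta=\sqrt{d/N}$.

Since $\hat F_k$ is affine, Step 1 is a convex problem. For a point target, it is a linear least-norm problem.

**Theorem 7.** *Suppose Assumptions 1–3 hold with $\rho_k\le\bar\rho$ for a constant $\bar\rho$. Let $N\ge d\max\{324,\bar\rho^4\}$ and $s_k\ge\sigma_k^2+\varepsilon^2$. Then, with probability at least $1-4\beta$,*
$$
R_N\le\frac m{\mu^2}\left(44\,\Lambda_N\sqrt{dN}+16\sum_{k\le N}(s_k-\sigma_k^2)\right).
$$
*For a rational system with known noise variance, the choice $s_k=\sigma_k^2$ removes the last term.*

*Proof.* Let $H=\psi(\bar\rho)$ and $X_k=\min\{\psi(\Delta_k),H\}$. We claim that, whenever $\rho_k\le\bar\rho$,
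$$
\psi(\delta_k)\le\frac{2m}{\mu^2}\,\mathbb E[X_k\mid\mathcal G_k]. \tag{8}
$$
If Step 1 applies, then $u_k$ is determined by $\mathcal G_k$ and $\delta_k\le\min\{\|\Delta_k\|,\rho_k\}$. This gives (8).

If Step 2 applies, then the compact convex set $\{\hat F_k(u):\|u\|\le\rho_k\}$ is disjoint from $\mathcal K_k$. Hence, there is a unit vector $v$ with $v^\top\hat F_k(u)\le v^\top r$ for all $\|u\|\le\rho_k$ and $r\in\mathcal K_k$. Write $F(x_k,u)-\hat F_k(u)=D_0+D_1u$. Assumption 3 with $b=\mu\rho_kv$ provides an admissible $u$ with $\|D_0+D_1u\|\ge\mu\rho_k$. Therefore,
$$
\sum_{i,\pm}\|D_0\pm\rho_kD_1e_i\|^2=2m\|D_0\|^2+2\rho_k^2\|D_1\|_F^2\ge\mu^2\rho_k^2 .
$$
The function $a\mapsto\min\{\log(1+\eta a),H\}$ is nondecreasing, concave and zero at zero, and hence subadditive. It follows that
$$
2m\,\mathbb E[X_k\mid\mathcal G_k]\ge\psi(\mu\rho_k)\ge\mu^2\psi(\rho_k)\ge\mu^2\psi(\delta_k),
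$$
which proves (8).

Since $0\le X_k\le H$, convexity gives $\mathbb E[e^{-X_k/H}\mid\mathcal G_k]\le\exp(-\mathbb E[X_k\mid\mathcal G_k]/(2H))$. By Ville's inequality and (8), except with probability $\beta$,
$$
\sum_{k\le t}\psi(\delta_k)\le\frac{4m}{\mu^2}\left(\sum_{k\le t}X_k+H\log\frac1\beta\right)\quad\text{for all $t$ with }\rho_1,\dots,\rho_t\le\bar\rho. \tag{9}
$$
Up to this point, $\bar\rho$ could have been any positive threshold.

Under the hypotheses of the theorem, $\eta\bar\rho^2\le1$ and $\Lambda_N\ge6$. By (5), the bracket in (9) for $t=N$ is at most $5.5\,d\Lambda_N+2\eta\sum_k(s_k-\sigma_k^2)$. Finally, $\log(1+a)\ge a/(1+a)$ implies
$$
\delta_k^2\le(\eta^{-1}+\rho_k^2)\,\psi(\delta_k), \tag{10}
$$
and $\eta^{-1}+\rho_k^2\le2/\eta$. ∎

For an unstable plant, the required input grows with the state, so a bound on $\rho_k$ cannot be assumed. The condition number grows with the state as well. The next result shows that the controller learns faster than the state can escape.

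**Theorem 8.** *Suppose Assumptions 1–3 hold with $\varepsilon=0$, and let $s_k=\sigma_k^2$. Suppose there are constants $\lambda\in[0,1)$ and $L,\kappa_0,D\ge1$ such that $\rho_1\le L$ and*
$$
\rho_{k+1}\le\lambda\rho_k+L\bigl(1+\operatorname{dist}(y_k,\mathcal K_k)\bigr),\qquad \kappa_t\le\kappa_0\max_{k\le t}\rho_k^D. \tag{11}
$$
*Then there is a constant $C$, depending only on $d,m,\mu,\lambda,L,\kappa_0,D,\beta$, such that for every $N\ge C$, with probability at least $1-5\beta$,*
$$
R_N\le\sqrt N\,e^{C\sqrt{\log N}} .
$$

*Proof.* Let $t\le N$ be maximal with $\rho_1,\dots,\rho_t\le N$. Then $\Lambda_t=O(\log N)$. By (5), and by (9) with $\bar\rho=N$,
$$
\sum_{k\le t}\psi(\delta_k)\le C_1\log N, \tag{12}
$$
except with probability $4\beta$. Put $A=\eta^{-1/2}e^{\sqrt{\log N}}$. Except with probability $\beta$, we have $\|w_k\|\le(N/\beta)^{1/4}$ for all $k$. For large $N$, this implies $1+\|w_k\|\le A$.

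Call step $k$ *bad* if $\delta_k>A$. A bad step has $\psi(\delta_k)\ge2\sqrt{\log N}$, so (12) allows at most $C_1\sqrt{\log N}$ bad steps up to time $t$.

Let $\varrho_k=\max\{\rho_k,2LA/(1-\lambda)\}$. By (11), $\rho_{k+1}\le\lambda\rho_k+LA+L\delta_k$. If step $k$ is not bad, this gives $\varrho_{k+1}\le\varrho_k$. If it is bad, then $\delta_k\le\rho_k$ gives $\varrho_{k+1}\le(1+L)\varrho_k$. Consequently,
$$
\rho_k\le N^{1/4}e^{C_2\sqrt{\log N}}\qquad\text{for }k\le\min\{t+1,N\}.
$$
For large $N$, the right-hand side is less than $N$, and hence $t=N$. The claim follows from (10) and (12). ∎

The first condition in (11) expresses linear growth and a minimum-phase property, with no restriction on the size of $L$. It implies
$$
\sum_{k\le N}\rho_k^2=O\Big(N+R_N+\sum_{k\le N}\|w_k\|^2\Big).
$$
Thus, Theorem 8 yields stability in the time-averaged mean-square sense that is customary in self-tuning control. Some growth restriction is necessary even for linearly parametrized systems [4].

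With bounded inputs, a constant noise variance need not be known.

**Proposition 9.** *Suppose Assumptions 1–3 hold with $\varepsilon=0$, $\rho_k\le\bar\rho$ and $N\ge d\max\{324,\bar\rho^4\}$. Let $\sigma_k=\sigma$ be an unknown constant, and let a bound $\bar\kappa\ge\kappa_N$ be known. Put $\Lambda=\log(2N\bar\kappa^4/\beta^2)$. Then a restarted version of the controller achieves $R_N=O(m\mu^{-2}\Lambda\sqrt{dN}\log N)$ with probability at least $1-7\beta\log N$.*

*Proof.* Maintain an interval for $\sigma^2$, initially $[0,1]$, and let $\omega$ be its width. While $\omega>48\eta$, restart from $S=I$ with $s$ equal to the midpoint. If $\log\det S$ exceeds $d\Lambda$, end the run and raise the lower endpoint to $s$. If this does not happen within $T=\lceil16d\Lambda/(\eta\omega)\rceil$ steps, end the run and lower the upper endpoint to $s+\omega/4$. Once $\omega\le48\eta$, make a final run with $s$ equal to the upper endpoint.

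Each trial shrinks the width by a factor of at least $4/3$, so there are at most $2\log N$ runs. Condition on the past at the start of each run. With the stated probability, (9) holds, (7) holds in every run, and (4) holds in every run with $s\ge\sigma^2$.

On this event, the interval always contains $\sigma^2$. Indeed, by (4), the first kind of exit implies $s<\sigma^2$. At the second kind of exit, (7) gives
$$
\sigma^2\le s+6\eta+\frac{2d\Lambda}{\eta T}\le s+\frac\omega4 .
$$
Before the last step of any run, we have $\log\det S\le d\Lambda$ and $\eta t(s-\sigma^2)\le\max\{8d\Lambda,48d\}$, where $t$ counts the steps of that run. By (7), each run therefore contributes $O(d\Lambda)$ to $\sum_kX_k$, since its last step adds at most $H\le1$. Now apply (9) and (10). ∎

### C. Examples

**Example 10.** Let $n=m=1$ and $x_k=(y_{k-1},\dots,y_{k-j})$. Let $f$ and $g$ be rational, with a common denominator that is bounded away from zero. Suppose that $|f(x)|\le L_0(1+\|x\|)$ and $g_0\le|g(x)|\le1/2$ for known $L_0,g_0>0$. The sign of $g$ may be unknown. For a bounded reference $r_k$, choose
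$$
\mathcal K_k=\{r_k\},\qquad\rho_1=L,\qquad\rho_{k+1}=\rho_k/2+L(1+|y_k-r_k|).
$$
If $L$ is large enough in terms of the known bounds and $x_1$, then $\rho_k\ge1+\|x_k\|$ and $\rho_k\ge2|f(x_k)-r_k|/g_0$. Hence, Assumption 3 holds with $\mu=g_0/2$, and (11) holds for monomial bases. Under Assumption 2 with known variance, the average excess tracking error is at most $N^{-1/2+o(1)}$.

**Example 11.** Let $y_k=x_{k+1}$, possibly with fewer inputs than states. Let the dynamics be rational, with a denominator bounded away from zero and $\|g\|\le1/2$. Suppose that the true system has a known quadratic control Lyapunov function in the following sense. In suitable coordinates, for each $x$ there is a $u$ with
$$
\|u\|\le c(1+\|x\|),\qquad\|F(x,u)\|\le\lambda_0\|x\|,
$$
where $c\ge1$ and $\lambda_0<1$ are known. Pick $\lambda\in(\lambda_0,1)$, set $\rho_k=c(1+\|x_k\|)$, and let $\mathcal K_k$ be the ball of radius $\lambda\rho_k/c$ around the origin. Then Assumption 3 holds with $\mu=(\lambda-\lambda_0)/c$, and (11) holds. Theorem 8 thus gives stabilization without a known stabilizing feedback and without prior data.

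## IV. Limits of polynomial-time design

We now show that the square root in Theorem 7 is not a weakness of the recursion. Let $c=1/\log N$ and consider
$$
y_k=\frac{c}{1+N^2\sum_{j\in J}x_{k,j}^2}+\frac{u_k}2+w_k . \tag{13}
$$
Here, the set $J\subseteq\{1,\dots,d-2\}$ is unknown, $x_k\in\{0,1\}^{d-2}$ is an arbitrary measured exogenous signal, and the $w_k$ are independent with law $\mathcal N(0,1/2)$. The target is $\mathcal K_k=\{0\}$.

Take $z=(0,1,x_1^2,\dots,x_{d-2}^2)^\top$ and $\Phi=e_1+uz/2$. For large $N$ and $d\le N$, Assumptions 1–3 hold with $\varepsilon=0$, $\rho_k=1$, $\mu=1/4$ and $\kappa_N\le N^4$.

**Theorem 12.** *Fix $\alpha\in(0,1)$ and $\gamma>0$, and let $d=\lfloor N^\alpha\rfloor$ with $N\to\infty$. Consider guarantees for System (13) that are uniform over $J$ and the signal $(x_k)$.*

*(a) A polynomial-time controller achieves $R_N=O(\sqrt{dN}\log N)$ with probability $1-o(1)$.*

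*(b) A controller with unlimited computation achieves $\mathbb E R_N\le d$.*

*(c) If Conjecture 4 holds, then no randomized polynomial-time controller achieves $R_N\le\sqrt{dN}\,N^{-\gamma}$ with probability $1-o(1)$.*

*Proof.* Part (a) is Theorem 7 with $\beta=1/N$.

Part (b) is the standard mixture argument [20]. Put a uniform prior on $J$, and let $-u_k/2$ be the posterior mean of $f(x_k)$. By the chain rule, the expected Kullback–Leibler divergences of the true laws of $f(x_k)+w_k$ from the predictive laws sum to at most $d\log2$. Each predictive law is sub-Gaussian with variance proxy $1/2+c^2/4$. By the Donsker–Varadhan inequality, the $k$-th divergence is therefore at least $\delta_k^2/(1+c^2/2)$. This proves (b).

For (c), suppose that such a controller exists. We may assume $\gamma<\alpha$. Set
$$
\nu=\lfloor N^\gamma\rfloor,\quad \ell=\lceil\nu^{1/3}\rceil,\quad B=\lfloor(d-2)/\nu\rfloor,\quad T=\lfloor N/B\rfloor,
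$$
$$
M=T\lceil\log N\rceil,\quad K=\lceil MT^{-1/2}N^{-\gamma/4}\rceil,\quad \phi=K/M,\quad \tau=\lfloor\phi T/4\rfloor .
$$
Then $(M,\nu,K,\ell)$ satisfies the conditions of Conjecture 4, and
$$
\sqrt{dN}\,N^{-\gamma}/B=\Theta\big(N^{(1-\alpha)/2}\big),\qquad \tau=\Theta\big(N^{(1-\alpha)/2+\gamma/4}\big). \tag{14}
$$

(i) **A reference experiment.** Form $B$ disjoint blocks of $\nu$ coordinates and $B$ consecutive periods of $T$ steps. Let $J=\bigcup_bJ_b$, where the $J_b$ are independent uniform $\ell$-subsets of the blocks. During period $b$, the vector $x_k$ is a uniformly random binary row on block $b$ and zero elsewhere. Independently with probability $\phi/2$, the step is *marked*, and the entries in $J_b$ are set to zero. After the last period, $x_k=0$.

At marked steps, $f(x_k)=c$. Except with probability $N2^{-\ell}=o(1)$, all unmarked steps within the periods have $f(x_k)\le c/N^2$. Call step $k$ an *alarm* if $u_k<-c$. Then every unmarked alarm, and every marked step without an alarm, has $\delta_k\ge c/4$.

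Choose a period $b^*$ uniformly and independently. By the assumed guarantee, (14) and Markov's inequality, this period contains $o(\tau)$ such mismatches with probability $1-o(1)$. With probability $1-o(1)$, it also contains at least $3\tau/2$ marked steps. Hence, with probability $1-o(1)$, period $b^*$ has at least $\tau$ alarms, and at least $3\tau/4$ of the first $\tau$ are marked.

(ii) **The test.** Let $Q=\mathcal N(0,1/2)$, and let $P_1$ be $\mathcal N(c,1/2)$ conditioned on $(-\infty,1/(10c)]$. The conditioning changes the law by $e^{-\Omega(\log^2N)}$ in total variation, and $dP_1/dQ\le2$ for large $N$. Therefore,
$$
P_0=(2-\phi)Q-(1-\phi)P_1
$$
is a probability law. Both $P_0$ and $P_1$ can be sampled by rejection, to the polynomial precision that the controller reads.

Given an $M\times\nu$ matrix, draw $b^*$ and simulate the controller, generating all other periods as in (i). At the $i$-th step of period $b^*$, toss a hidden fair coin. On heads, use row $i$ of the matrix and draw $v_k\sim P_1$. On tails, use a fresh uniform row and draw $v_k\sim P_0$. Return $y_k=v_k+u_k/2$.

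Declare the matrix planted if period $b^*$ has at least $\tau$ alarms and at least $3\tau/4$ of the first $\tau$ occur on heads.

(iii) **Uniform matrix.** The row is uniform for either outcome of the coin, and $u_k$ is chosen before $v_k$ is seen. The coins at successive alarms are thus independent and fair. By Hoeffding's inequality, the test errs with probability at most $e^{-\tau/8}$.

(iv) **Planted matrix.** Let $J_{b^*}$ be the planted columns. Drawing $T$ of $M$ binary items without replacement is within $O(T/M)$ in total variation of drawing them with replacement [21, Thm. 4]. Up to an error of $o(1)$, the first $T$ rows are therefore planted independently with probability $\phi$.

Mark a step if its coin shows heads and its row is planted. This has probability $\phi/2$, and then $v_k\sim P_1$. At an unmarked step, the row is uniform, and $v_k$ is independent of it with law
$$
\frac{(1-\phi)P_1+P_0}{2-\phi}=Q .
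$$
In the reference experiment, outside the exceptional event in (i), the corresponding laws of $f(x_k)+w_k$ differ from $P_1$ and $Q$ by $O(N^{-2})$ per step. Thus, the whole simulation, including $b^*$ and the marks, is within $o(1)$ of the reference experiment in total variation. Marked steps occur on heads, so by (i) the test succeeds with probability $1-o(1)$.

Steps (iii) and (iv) contradict Conjecture 4. ∎

System (13) has a known numerator, a known input gain, Gaussian noise and a quadratic denominator that is at least one. The gap between $d$ and $\sqrt{dN}$ is therefore caused by the unknown denominator alone.

## V. Beyond rational basis functions

In [7], non-polynomial terms are handled by adding them to the state, which requires knowing them. We approximate them by rational functions instead. For nonsmooth terms, the approximants of Newman [22] converge very quickly, but their condition number grows faster than any power of the inverse accuracy. Theorem 7 can afford this, because it involves only $\log\kappa_N$.

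Let $\mathcal X$ be a compact set. A *formula on $\mathcal X$* is a function obtained from polynomials by finitely many of the following operations:

- sums and products;
- $h\mapsto|h|$ and $h\mapsto\sqrt{|h|}$;
- $h\mapsto\varphi\circ h$, where $\varphi$ is real analytic on an open interval containing $h(\mathcal X)$.

This includes exponential and trigonometric terms with unknown inner parameters, logarithms and reciprocals of positive formulas, saturations, dead zones and ReLU networks.

**Theorem 13.** *Let the entries of $f$ and $g$ be unknown formulas on $\mathcal X$. Suppose Assumptions 2 and 3 hold with known variances, $x_k\in\mathcal X$ and $\rho_k\le\bar\rho$. Run the controller with $s_k=\sigma_k^2+1/N$, using all monomials in $x$ of degree at most $D_N=\lceil(\log N)^{\log\log N}\rceil$ for the numerators and the denominator. Then the recursion needs $N^{o(1)}$ operations per step and, for large $N$,*
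$$
R_N\le N^{1/2+o(1)}
$$
*with probability at least $1-4/N$. The $o(1)$ terms and the threshold on $N$ depend on the system.*

*Proof.* Call a function $h$ *tame* on a compact set if there is a constant $C$ with the following property. For each $t\ge2$, there are polynomials $a,p$ of degree at most $t^C$ and with sum of absolute coefficients at most $e^{t^C}$, such that $|p|\ge1$ and $|h-a/p|\le e^{-t}$ on the set. We show that formulas are tame by composing approximants, as [23] does for ReLU networks, while keeping track of the denominators.

Polynomials are tame, and so are sums and products of tame functions. Next, let $h$ be tame, and let $\varphi$ be Hölder continuous and tame on a compact interval whose interior contains $h(\mathcal X)$. Approximate $h$ by $a/p$ to accuracy $e^{-C't}$, with $C'$ so large that $a/p$ stays in this interval and $|\varphi(h)-\varphi(a/p)|\le e^{-2t}$. Approximate $\varphi$ to accuracy $e^{-2t}$ by $A/P$ of degree at most $j$. Then the polynomials $p^jA(a/p)$ and $p^jP(a/p)$ show that $\varphi\circ h$ is tame.

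It remains to treat the univariate operations. For analytic $\varphi$, a truncated Chebyshev series has error $e^{-t}$, degree $O(t)$ and coefficient sum $e^{O(t)}$. For the absolute value, let
$$
W_j(v)=\prod_{i=0}^{j-1}\big(v+e^{-i/\sqrt j}\big),\qquad r_j(v)=v\,\frac{W_j(v)-W_j(-v)}{W_j(v)+W_j(-v)} .
$$
Newman [22] proved that $\big||v|-r_j(v)\big|\le3e^{-\sqrt j}$ on $[-1,1]$ for $j\ge5$. The numerator and denominator have coefficient sums at most $2^{j+1}$. The denominator is even with nonnegative coefficients, so it is at least $2W_j(0)\ge e^{-j^{3/2}}$. Hence, $|v|$ is tame on $[-1,1]$.

Since $r_j$ is a ratio of polynomials in $v^2$, the square root is tame on $[0,1]$. For $|v|\le1/2$ and large $j$, the value $r_j(v)+3e^{-\sqrt j}$ lies in $[0,1]$. Substituting it into an approximant of the square root shows that $\sqrt{|v|}$ is tame on $[-1/2,1/2]$. Scaling extends both statements to any compact interval. Thus, all formulas are tame.

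Now approximate the $n(m+1)$ entries of $f$ and $g$ with $t=\log N$, and pass to a common denominator. The degrees are polylogarithmic in $N$ and hence at most $D_N$ for large $N$. Therefore, Assumption 1 holds with $\varepsilon=N^{-1/2}$, and both $d$ and $\log\kappa_N$ are $N^{o(1)}$. Theorem 7 with $\beta=1/N$ completes the proof. ∎

## VI. Conclusion

We presented a polynomial-time self-tuning controller for rational systems whose dynamics are perturbed directly by zero-mean noise of known variance. For bounded inputs and targets that are reachable with a margin, its regret is $\sqrt{dN}$ up to a logarithmic factor. Under the bipartite planted clique conjecture, this rate cannot be improved by a power of $N$ in polynomial time when $d=N^\alpha$. The same controller stabilizes minimum-phase plants with linear growth in a time-averaged mean-square sense. On compact sets, it also handles dynamics given by an unknown formula.

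Three questions remain open. If a state-dependent variance is known only through an upper bound, our guarantee degrades by the gap $\sum_k(s_k-\sigma_k^2)$, and we have not determined whether this is avoidable. For underactuated systems, we assumed a known Lyapunov function and did not learn one. Finally, the lower bound uses a high-dimensional measured signal, so faster rates may be possible when its dimension is fixed.
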